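# The Cost of Simple Insurance Contracts under Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Giovan Paolo and Higueras (2025) study a monopolistic insurer whose coverage moves the price of a third-party service. In their relaxed problem, contracts with two items are optimal. We ask what contracts with $k$ items achieve once every incentive constraint is imposed. We consider economies with prices at most one and fixed slope bounds on loss distributions, risk preferences and uninsured demand. For a price taker, the worst-case loss vanishes as $k$ grows. With price impact it does not. Let $\gamma$ be the largest risk premium on a unit loss. If optimal profit is $\gamma z$, then $k$ items guarantee $\gamma[z+(1-z)\ln(1-z)]-o(1)$. This guarantee is sharp over all risk preferences and slope bounds, so the limiting worst-case loss is $\gamma/e$. For any fixed smooth risk-averse distortion with positive interior slope, the loss can approach $\gamma/4$. The examples depend on $k$, but their slope bounds do not. They have nearly inelastic supply, which we show is necessary.

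## 1 Introduction

Insurance contracts usually offer few levels of cost sharing. Di Giovan Paolo and Higueras (2025), henceforth DH, give an explanation that covers an insurer large enough to affect the price of the insured service. In their model a contract is a list of *items*, each a covered quantity together with an out-of-pocket cost. A price taker needs one item, a simple deductible. Price impact adds a market-clearing constraint and, with it, at most one more item.

DH prove this for a relaxed problem that keeps only local incentive constraints across risk types, and they give a sufficient condition for its solution to be implementable. Without that condition one would still hope for an approximate version, in which two items, or some larger fixed number, come close to optimal profit. Is such an extension possible, and does the answer depend on price impact?

This paper shows that the extension holds for a price taker and fails for an insurer with price impact. Let $\Pi_k$ be the highest profit from menus whose contracts have at most $k$ items, and let $\Pi_\infty$ be the unrestricted optimum. The insurer chooses the market-clearing price and may offer any number of contracts. Prices are at most one, so profit is at most $\gamma$, the largest risk premium on a unit loss. We work with *$K$-regular* economies, in which a constant $K$ bounds the slopes of the primitives other than supply.

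Our first main result, Theorem 1, is a lower bound. Fix a smooth risk-averse probability distortion with positive interior slope, a number $z\in(0,1)$ and a tolerance. There is a single $K$ such that, for every $k$, some $K$-regular economy satisfies
$$\Pi_{k+1}\ge\gamma z\qquad\text{and}\qquad \Pi_k\le\gamma z^2$$
up to that tolerance. The millionth item can therefore be worth as much as the third. If the distortion may be perturbed slightly, $z^2$ can be lowered to
$$G(z)=z+(1-z)\ln(1-z).$$

Our second main result, Theorem 2, shows that nothing worse can happen for large $k$. Uniformly over $K$-regular economies, $\Pi_k\ge\gamma G(\Pi_\infty/\gamma)-o(1)$. Since $\max_z[z-G(z)]=1/e$, the limiting worst-case loss is $\gamma/e$. The theorem also locates the source of the loss: it vanishes uniformly if the insurer takes the price as given, or if the slope of supply is bounded away from zero.

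The economic force is as follows. A high service price makes insurance valuable, and to sustain it the insurer must keep demand high. The cheapest way to do so gives different forms of cost sharing to agents who value contracts almost identically but use them differently. Keeping these agents apart requires many indifference conditions to hold at once, and contracts with too few items cannot meet them.

On the technical side, the lower bound places a high-dimensional screening problem inside a single chain of types ordered by first-order stochastic dominance. The differences between these types are too small to affect payouts. They matter only through market clearing, which magnifies them when supply is inelastic.

**Related literature.** The model is that of DH, who build on the dual-utility insurance model of Gershkov, Moldovanu, Strack and Zhang (2023). That an aggregate constraint calls for only a little rationing is familiar from Dworczak, Kominers and Akbarpour (2021) and Loertscher and Muir (2022). In the sequential screening model of Courty and Li (2000), Li and Shi (2025) show that the relaxed problem often fails and that stochastic contracts can then be optimal. Andraos and Ghossoub (2026) characterize implementable insurance menus by the cyclical monotonicity of Rochet (1987). These papers concern exact optimality or implementability, whereas we bound the profit of every menu of $k$-item contracts.

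A second literature studies approximation by simple mechanisms. Chade, Marone, Starc and Swinkels (2022) find that a health insurer without price impact does nearly as well with few contracts as with many. Saxena, Schvartzman and Weinberg (2018) show, in a related screening problem, that approximation needs far smaller menus than exact optimality. Briest, Chawla, Kleinberg and Weinberg (2015) and Hart and Nisan (2019) obtain unbounded revenue ratios for several goods, using values spread over ever more orders of magnitude. For a fixed number of goods with bounded values, the additive loss vanishes as menus grow (Hart and Nisan, 2019). Here the ex-ante type is one-dimensional and the stakes are bounded, yet the additive loss persists.

We borrow three ideas. Our rounding lemma uses the profit-based rebates of Balcan, Blum, Hartline and Mansour (2008) and Madarász and Prat (2017), together with the quadratic scoring rule of Brier (1950). Our pooling lemma uses a discrete form of the fact that monotone maps are single-valued almost everywhere, a fact that also limits what can be elicited in Jehiel and Moldovanu (2001).

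Section 2 sets out the model. Section 3 gives the lower bound, Section 4 gives the matching guarantee, and Section 5 concludes. Proofs are in the appendices.

## 2 Model

**Types and Preferences.** A unit mass of agents have private risk types $\theta$, labeled so that $\theta$ is uniform on $[0,1]$. After contracting, an agent privately learns her valuation $b\ge0$ for the service. Its distribution $H_\theta$ may have an atom at zero and otherwise has a positive continuous density $h_\theta$. Both $H_\theta$ and $h_\theta$ are continuously differentiable in $\theta$. The survival function $s_\theta=1-H_\theta$ is non-decreasing in $\theta$.

Agents have the dual utility of Yaari (1987). The distortion $g$ is increasing and continuously differentiable, with $g(0)=0$, $g(1)=1$ and $g(q)\le q$. Write
$$\psi(s)=1-g(1-s),\qquad w_\theta=\psi\circ s_\theta,\qquad \gamma=\max_{s\in[0,1]}\,[\psi(s)-s],$$
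and assume $\gamma>0$. For example, $g(q)=q^2$ gives $\gamma=1/4$.

**Contracts.** Let $p$ be the service price, which the uninsured also pay. By Lemma 3 of DH, an ex-post incentive compatible contract is described by a non-decreasing quantity $x(b)\in[0,1]$ that equals one for $b>p$. The agent's loss is $\int_0^b(1-x)$.

We identify the contract with its *retention* $y=1-x$. Equivalently, we identify it with the probability measure $\mu$ on $[0,p]$ for which $y(b)=\mu((b,\infty))$. The **number of items** is the number of points in the support of $\mu$. A point mass at $d$ is a simple deductible, with $d=0$ giving full coverage and $d=p$ no insurance. Two support points give DH's limited-coverage contract.

For a contract $y$, define
$$\ell(y)=\int y\,db,\qquad \Lambda_\theta(y)=\int y\,w_\theta\,db,$$
$$I_\theta(y;p)=\int(p-d)\,s_\theta(d)\,d\mu(d),\qquad R_\theta(y)=\int y\,h_\theta\,db=\int[s_\theta(0)-s_\theta(d)]\,d\mu(d).$$
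These are the mean deductible, the agent's certainty-equivalent loss, the insurer's expected payout, and the demand *forgone* relative to full coverage. Given $\mu$, only the payout depends on $p$.

**Menus.** A menu assigns measurably to each type a contract $y_\theta$ and a premium $t_\theta$. It is *implementable at $p$* if, for all $\theta$ and $\tau$,
$$t_\theta+\Lambda_\theta(y_\theta)\le t_\tau+\Lambda_\theta(y_\tau),\tag{IC}$$
$$t_\theta+\Lambda_\theta(y_\theta)\le\int_0^pw_\theta\,db.\tag{IR}$$
Its profit is $\int[t_\theta-I_\theta(y_\theta;p)]\,d\theta$. Its demand is $\bar D-\int R_\theta(y_\theta)\,d\theta$, where $\bar D=\int s_\theta(0)\,d\theta$.

**The Service Market.** Supply $S$ is strictly increasing, continuously differentiable and unbounded, with $S(0)=0$. A menu *sustains* $p$ if it is implementable at $p$ and its demand equals $S(p)$.

Let $\Pi_k$ be the supremum of profit over all prices and all sustaining menus whose contracts have at most $k$ items. Let $\Pi^T_k(p)$ be the corresponding supremum for a price taker, who faces a given $p$ and no market-clearing constraint. The subscript $\infty$ removes the restriction on items. Offering no insurance shows that $\Pi_k\ge0$.

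**Regular Economies.** For $K\ge1$, an economy is **$K$-regular** if $S(1)\ge\bar D$ and, for all $\theta,b\in[0,1]$,
$$h_\theta(b)\le K,\qquad |\partial_\theta H_\theta(b)|\le K,\qquad \frac1K\le g'(H_\theta(b))\le K,\qquad \int_0^1h_\tau(b)\,d\tau\ge\frac1K .$$

### 2.1 Discussion of the Model

The condition $S(1)\ge\bar D$ fixes the unit of money, since it makes every sustainable price at most one. The other conditions rule out steep loss distributions, degenerate probability weights and inelastic uninsured demand. As in DH, indifferent agents take the option intended for them. Stochastic dominance is weak, and our examples contain intervals of identical types.

We use three elementary facts.

First, $(p-d)s_\theta(d)\ge\int_d^ps_\theta$ implies
$$I_\theta(y;p)\ge\int_0^p(1-y)s_\theta\,db.\tag{1}$$
Together with (IR), this bounds profit by $\gamma p$.

Second, we can *mix* two menus that are implementable at $p$ by averaging contracts and premiums type by type. The result is implementable, and its profit and demand are the corresponding averages.

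Third, we may take premiums in $[0,p]$ without lowering profit. Raise all premiums by the infimum of the slack in (IR). Then (IR) gives $t_\tau\le p$. By (IC), every type has slack at least $-t_\tau$, so $t_\tau\ge0$.

## 3 Lower Bound: The Value of One More Item

The function $G$ satisfies
$$G(z)=\int_0^z\frac{z-\beta}{1-\beta}\,d\beta=\sum_{n\ge2}\frac{z^n}{n(n-1)}.$$
It is therefore increasing and convex on $[0,1]$, with $z^2/2\le G(z)\le z^2$.

**Theorem 1.** *Fix a distortion $g_0$ with $g_0'>0$ on $(0,1)$ and largest risk premium $\gamma_0>0$. Fix $z\in(0,1)$ and $\varepsilon>0$. There is a $K$ such that, for every $k\ge1$:*

*(a) some $K$-regular economy with $g=g_0$ has $\Pi_{k+1}\ge\gamma_0z-\varepsilon$ and $\Pi_k\le\gamma_0z^2+\varepsilon$;*

*(b) some $K$-regular economy with $\sup|g-g_0|\le\varepsilon$ has $\Pi_{k+1}\ge\gamma_0z-\varepsilon$ and $\Pi_k\le\gamma_0G(z)+\varepsilon$.*

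In part (a), $z=1/2$ gives a loss of nearly $\gamma_0/4$. A small $z$ shows that no fixed number of items secures a positive fraction of optimal profit.

We prove both parts together, in three steps.

**Step 1: Sorting.** We construct classes of low-risk agents for whom tailored contracts forgo much less demand than any common contract with the same mean deductible.

**Step 2: Forced pooling.** We add heterogeneity that does not affect the choice among the tailored contracts. It forces every menu of $k$-item contracts to treat the classes almost alike.

**Step 3: The economy.** We add a large high-risk group and a supply curve that turn forgone demand into lost profit.

Throughout this section, $\psi_0(s)=1-g_0(1-s)$, the number $a\in(0,1)$ maximizes $\psi_0(s)-s$, and $\underline a=\psi_0^{-1}(a)<a$.

### 3.1 Two-Class Example

We start with an informal version of part (a) at $p=1$. Almost all agents have $s_\theta\approx a$ and buy full coverage. A small low-risk group has $w_\theta\approx a$.

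A low-risk agent pays at most $a(1-\ell)$ for a contract with mean deductible $\ell$. A high-risk agent can take that contract too, so she pays at most $a(1-\ell)+\psi_0(a)\ell$ for full coverage, which costs $a$ to provide. Profit is thus about $\gamma_0\ell$, and the insurer wants $\ell$ to be large.

Supply is nearly inelastic, so the price collapses if the low-risk group forgoes too much demand. This group has a rare class whose marginal valuations lie just above $0$, and a common class whose marginal valuations lie just above $z$. In suitable units the constraint is
$$z\,y^{\rm rare}(0+)+(1-z)\,y^{\rm common}(z+)\le z^2 .$$
The insurer can meet it with $\ell=z$ by giving coinsurance $y\equiv z$ to the rare class and the deductible $z$ to the common class. If both classes hold the same contract, the left side is at least $\ell$, so $\ell\le z^2$.

### 3.2 Sorting

Let $\eta>0$ be small in terms of $g_0$ and $z$. Constants in $O(\eta)$ depend only on $g_0$ and $z$. Set $p^*=1-\eta$ and $J=\lceil1/\eta\rceil$. Each class $j\in\{1,\dots,J\}$ has a continuous function $m_j\ge0$ on $[0,1]$, which locates its marginal valuations. It also has a contract $y^j$, with measure $\mu^j$ on $[0,p^*]$.

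*Case (a).* Put $\Gamma=z^2$. Take continuous probability densities $q$ and $q_\delta$ supported on $[z+\eta,z+2\eta]$ and $[0,\delta]$, where $\delta\in(0,\eta]$ is chosen later. Let
$$m_1=(1-z)q+Jz\,q_\delta,\qquad m_j=(1-z)q\quad(j\ge2).$$
The measure $\mu^1$ puts mass $z/p^*$ at $p^*$ and the rest at $0$. The measures $\mu^2=\dots=\mu^J$ are uniform on $k+1$ points of $(z-\eta,z+\eta)$ with mean $z$.

*Case (b).* Put $\Gamma=G(z)$. Let $m_j\le2J$ be a continuous probability density supported on $[(j-1)/J,\,j/J]$. Set $\beta_j=\min\{z,(j-\tfrac32)/J\}$ for $j\ge2$, and $\beta_1=\beta_2$. The measure $\mu^j$ puts mass $(z-\beta_j)/(p^*-\beta_j)$ at $p^*$. It spreads the rest uniformly over $k$ points of $(0,p^*)$ that have mean $\beta_j$ and lie within $1/(2J)$ of $\beta_j$. Classes with the same $\beta_j$ use the same points, and classes with different $\beta_j$ use disjoint sets.

In both cases $y^j$ has at most $k+1$ items, $\ell(y^j)=z$, and $\int m_j\le J+1$.

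**Lemma 1.** *In both cases:*

1. *$\frac1J\sum_j\int y^jm_j\le\Gamma+O(\eta)$.*
2. *$\frac1J\sum_j\int y\,m_j\ge\ell(y)-3\eta$ for every contract $y$ on $[0,1]$.*
3. *No nonzero measure $\sum_jc_j\mu^j$ with $\sum_jc_j=0$ is the difference of two contracts with at most $k$ items each.*

The proofs for this section are in Appendix A.

### 3.3 Forced Pooling

The next lemma finds directions of heterogeneity that cannot tell the contracts $y^j$ apart. Together with the mean, they distinguish any two $k$-item contracts.

**Lemma 2.** *There are polynomials $\varphi_1,\dots,\varphi_Q$ with $\varphi_r(0)=\varphi_r'(0)=0$, and with $|\varphi_r|\le1$ and $\sum_r|\varphi_r''|\le\eta/2$ on $[0,1]$, such that $\Phi(y)=(\int\varphi_r\,d\mu)_{r\le Q}$ has two properties. The vector $\Phi(y^j)$ is the same for all $j$. The map $(\ell,\Phi)$ is injective on contracts on $[0,1]$ with at most $k$ items.*

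For integers $L$ and $T$, form a list of $N=T^2JL^Q$ *profiles*. The list consists of $T^2$ consecutive *rounds*. Each round contains every pair $(j,v)$ once, where $j\le J$ and $v\in\{1/L,2/L,\dots,1\}^Q$. A *cell* is the set of $J$ profiles that share a round and a vector $v$. Write $(j_i,v_i)$ for the $i$th profile.

Let $A=J+3$ and $n_v=\eta+\sum_rv_r\varphi_r''$, so that $\eta/2\le n_v\le3\eta/2$. Define
$$M_i(b)=\int_0^b(m_{j_i}+n_{v_i}),\qquad W_i(b)=\begin{cases}M_i(b)&\text{in case (a)},\\ \int_0^bn_{v_i}&\text{in case (b)}.\end{cases}$$
For a small scale $\sigma>0$, the survival function and the decision weights of profile $i$ on $[0,1]$ are
$$s_i=\psi_0^{-1}\big(a+\sigma(iA-M_i)\big),\qquad w_i=a+\sigma(iA-W_i).\tag{2}$$
Because $M_i(1)\le A-1$, the ranges of the $s_i$ are disjoint and increase with $i$. The profiles thus form a single chain under stochastic dominance. Write $\Lambda_i(y)=\int yw_i$.

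**Lemma 3 (Pooling).** *There are $L$, $T$ and $\delta$ such that the following holds for every $\sigma>0$. Suppose that $y_1,\dots,y_N$ are contracts on $[0,1]$ with at most $k$ items and that*
$$\Lambda_i(y_i)+\Lambda_{i'}(y_{i'})\le\Lambda_i(y_{i'})+\Lambda_{i'}(y_i)\quad\text{for all }i,i'.\tag{3}$$
*Then the average over cells $c$ of $\ell(\min_{i\in c}y_i)$ is at least $\min_i\ell(y_i)-\eta$.*

Condition (3) is the sum of two (IC) constraints. It does not involve the price, so the insurer cannot avoid pooling by moving the price.

### 3.4 The Economy

On $[0,1]$, let $s_*(b)=a-\eta-\sigma b$ and $s_H(b)=a-\eta b$. For small $\sigma$ we have $s_1<\dots<s_N<s_*<s_H$.

Types run through these functions in order. Each $s_i$ is held on an interval of length $\eta/N$. Consecutive functions $s<s'$ are joined by a *bridge*, an interval of types on which $s_\theta=s+(3\zeta^2-2\zeta^3)(s'-s)$, where $\zeta\in[0,1]$ is the relative position of $\theta$.

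The bridges among $s_1,\dots,s_N$ have equal lengths that sum to $\eta^2/A$. The bridge from $s_N$ to $s_*$ has length $\eta^2/A$, and the bridge from $s_*$ to $s_H$ has length $\eta$. The remaining types, of mass at least $1-4\eta$, have $s_\theta=s_H$.

**Lemma 4.** *For small $\sigma$, these functions extend to distributions that satisfy the assumptions of Section 2, and there is a distortion with $\psi\circ s_i=w_i$ for all $i$. In case (a) it is $g_0$. In case (b), $\psi$ equals $\psi_0$ outside an interval that shrinks to $\underline a$, and $\psi\to\psi_0$ uniformly as $\sigma\to0$. For any supply with $S(1)\ge\bar D$, the economy is $K$-regular for a $K$ that depends only on $g_0$, $z$ and $\eta$.*

To finish the proof of Theorem 1, Appendix A offers the contracts $y^j$ alongside full coverage. It then chooses a supply curve that clears this menu at $p^*$ and is almost constant on $[\eta,1]$.

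## 4 Guarantee: What $k$ Items Secure

From here on, $C$ denotes constants that depend only on $K$.

**Theorem 2.** *In every $K$-regular economy and for every $k\ge1$:*

*(a) $\Pi^T_k(p)\ge\Pi^T_\infty(p)-Ck^{-1/3}$ for all $p\in(0,1]$;*

*(b) if $S'\ge1/K$ on $[0,1]$, then $\Pi_k\ge\Pi_\infty-Ck^{-1/42}$;*

*(c) with no condition on $S'$, $\ \Pi_k\ge\gamma\,G(\Pi_\infty/\gamma)-Ck^{-1/42}$.*

We do not claim that the exponents are sharp. The function $G$ is sharp: by Theorem 1(b), no continuous increasing function that exceeds $G$ somewhere can replace it in part (c).

**Corollary 1.** *Fix $\bar\gamma\in(0,1)$. Let $\Delta(K,k)$ be the supremum of $\Pi_\infty-\Pi_k$ over $K$-regular economies with $\gamma\le\bar\gamma$. Then*
$$\lim_{K\to\infty}\liminf_{k\to\infty}\Delta(K,k)=\lim_{K\to\infty}\limsup_{k\to\infty}\Delta(K,k)=\frac{\bar\gamma}{e}.$$
*For a price taker, the corresponding limit in $k$ is zero for every $K$.*

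The proofs for this section are in Appendix B. The argument depends on how much demand the menu to be approximated forgoes.

### 4.1 Rounding and Market Clearing

**Lemma 5 (Rounding).** *Let $k\ge2$. In a $K$-regular economy, take a menu that is implementable at $p\in(0,1]$ and has premiums in $[0,p]$. There is a menu implementable at $p$, with all contracts supported on $\{0,\frac p{k-1},\dots,p\}$, whose profit and demand are within $Ck^{-1/3}$ of those of the given menu.*

**Lemma 6 (Excess demand).** *In a $K$-regular economy, suppose a menu of contracts with at most $k$ items is implementable at $p$, earns $P$, and has demand in $[S(p),S(p)+\delta]$. Then $\Pi_{k+1}\ge P-C\sqrt\delta$.*

Lemma 5 gives part (a). Rounding may unbalance the market, but by Lemma 6 a small excess of demand is cheap to remove. A small shortfall can be removed by mixing in full coverage. That is also cheap, unless demand was already close to $\bar D$.

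### 4.2 Demand Close to Its Maximum

If a menu forgoes almost no demand, most agents have an almost constant survival function over the losses they retain. Profit can then be bounded using mean deductibles alone. Write $a_\theta=s_\theta(0)$ and $\alpha_\theta=\psi(a_\theta)$. For a schedule $\xi$ of mean deductibles, define
$$\pi(\theta)=(1-\theta)\alpha_\theta-\int_\theta^1a_u\,du,\qquad \Psi(p,\xi)=\int_0^p[w_0(b)-\bar D]\,db+\int_0^1\xi(\theta)\pi'(\theta)\,d\theta .$$

**Lemma 7.** *In a $K$-regular economy, let $0<\kappa\le1/(4K^2)$. Take a menu that is implementable at $p\in(0,1]$, has premiums in $[0,p]$, earns $P$, and satisfies $\int R_\theta(y_\theta)\,d\theta<\kappa^6$. There is a non-increasing $\xi:[0,1]\to[0,p]$ such that:*

1. *$P\le\Psi(p,\xi)+C\kappa$.*
2. *The contracts $Y_\theta(b)=(1-\kappa)\frac{(\xi(\theta)-b)_+}{p-b}$, for $b<p$, satisfy $R_\theta(Y_\theta)\le R_\theta(y_\theta)$ for all $\theta$.*
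3. *Let $\hat p\in(0,p]$. Let $y'_\theta$ be contracts on $[0,\hat p]$ such that $y'_\theta(b)$ is non-increasing in $\theta$ and vanishes for $b\ge\xi(\theta)$. With suitable premiums they are implementable at $\hat p$, forgo demand at most $2\kappa$, and earn at least $\Psi(\hat p,\ell')-C\kappa$, where $\ell'(\theta)=\ell(y'_\theta)$.*

The contracts $Y_\theta$ protect demand wherever the marginal valuations lie, because they retain less than every contract with mean deductible $\xi(\theta)$. The last lemma bounds the cost of this extra coverage when the insurer also lowers the price.

**Lemma 8.** *Let $\xi:[0,1]\to[0,p]$ be non-increasing and let $\hat p\le p$. Then $\Psi(p,\xi)\le\gamma p$. If $f:[0,p]\to[0,\hat p]$ is non-decreasing, onto and $c$-Lipschitz, then*
$$\gamma\hat p-\Psi(\hat p,f\circ\xi)\le c\,[\gamma p-\Psi(p,\xi)].$$

This is where $G$ comes from. Suppose $\Psi(p,\xi)=\gamma pz$ and neglect $\kappa$. Using the contracts $Y_\theta$ at the price $\beta p$ corresponds to $c=-\ln(1-\beta)$. It earns at least $\gamma p\,[\beta+(1-z)\ln(1-\beta)]$, and the best choice, $\beta=z$, yields $\gamma p\,G(z)$.

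## 5 Conclusion

In the relaxed problem of DH, price impact adds one item to a contract. With all incentive constraints imposed, it can make any fixed number of items inadequate, even in regular economies where a price taker loses little. For large $k$, simple contracts guarantee the function $G$ of normalized optimal profit, and no better guarantee holds across all distortions.

One question remains open. Attaining $G$ required perturbing the distortion, and the perturbed distortion need not be convex. For a fixed distortion such as $g(q)=q^2$, our results place the limiting guarantee between $G(z)$ and $z^2$, which differ by a factor of at most two. The limiting worst-case loss then lies between $\gamma/4$ and $\gamma/e$.

## References

Andraos, M., and M. Ghossoub (2026). "Implementability in Insurance Markets with Adverse Selection." arXiv:2609.31959.

Balcan, M.-F., A. Blum, J. Hartline, and Y. Mansour (2008). "Reducing Mechanism Design to Algorithm Design via Machine Learning." *Journal of Computer and System Sciences* 74.

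Brier, G. (1950). "Verification of Forecasts Expressed in Terms of Probability." *Monthly Weather Review* 78.

Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015). "Pricing Lotteries." *Journal of Economic Theory* 156.

Chade, H., V. Marone, A. Starc, and J. Swinkels (2022). "Multidimensional Screening and Menu Design in Health Insurance Markets." NBER Working Paper 30542.

Courty, P., and H. Li (2000). "Sequential Screening." *Review of Economic Studies* 67.

Di Giovan Paolo, A., and J. Higueras (2025). "Price Impact of Insurance." arXiv:2503.01780.

Dworczak, P., S. Kominers, and M. Akbarpour (2021). "Redistribution through Markets." *Econometrica* 89.

Gershkov, A., B. Moldovanu, P. Strack, and M. Zhang (2023). "Optimal Insurance: Dual Utility, Random Losses, and Adverse Selection." *American Economic Review* 113.

Hart, S., and N. Nisan (2019). "Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity." *Journal of Economic Theory* 183.

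Jehiel, P., and B. Moldovanu (2001). "Efficient Design with Interdependent Valuations." *Econometrica* 69.

Li, H., and X. Shi (2025). "Stochastic Sequential Screening." University of Toronto Working Paper 793.

Loertscher, S., and E. Muir (2022). "Monopoly Pricing, Optimal Randomization, and Resale." *Journal of Political Economy* 130.

Madarász, K., and A. Prat (2017). "Sellers with Misspecified Models." *Review of Economic Studies* 84.

Rochet, J.-C. (1987). "A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context." *Journal of Mathematical Economics* 16.

Saxena, R., A. Schvartzman, and S. M. Weinberg (2018). "The Menu Complexity of 'One-and-a-Half-Dimensional' Mechanism Design." *Proceedings of SODA*.

Yaari, M. (1987). "The Dual Theory of Choice under Risk." *Econometrica* 55.

## Appendix A: Proofs of Results in Section 3

**Proof of Lemma 1.** The positive and negative parts of a difference of two $k$-item contracts have at most $k$ atoms each. For part 3 it therefore suffices to find $k+1$ atoms of one sign.

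*Case (a).* For $j\ge2$, the contract $y^j$ vanishes on the support of $m_j$. Class 1 contributes $(z/p^*)(z+(1-z)/J)=z^2+O(\eta)$ to the average. This proves part 1.

Since $y$ is non-increasing, the average in part 2 is at least $z\,y(\delta)+(1-z)\,y(z+2\eta)$. Splitting $\int y$ at $\delta$, $z$ and $z+2\eta$ shows that this is at least $\ell(y)-\delta-2\eta$.

Any measure in part 3 is a multiple of $\mu^2-\mu^1$, which has $k+1$ positive atoms.

*Case (b).* For $j\ge2$, we have $y^j\le(z-\beta_j)/(p^*-\beta_j)$ on the support of $m_j$. Up to $O(\eta)$, the average of these bounds is a Riemann sum of the monotone function $(z-\beta)_+/(1-\beta)$. Class 1 contributes at most $1/J$. This proves part 1.

The average in part 2 is at least $\frac1J\sum_jy(j/J)\ge\ell(y)-1/J$.

For part 3, merge the classes that share a contract. If three or more coefficients are nonzero, two have the same sign, which gives $2k\ge k+1$ atoms of that sign. If exactly two are nonzero, the measure is a multiple of some $\mu^j-\mu^{j'}$ with $\beta_j\ne\beta_{j'}$. It has $k$ atoms of each sign below $p^*$. It also has an atom at $p^*$, because $(z-\beta)/(p^*-\beta)$ is strictly decreasing in $\beta$. ∎

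**Proof of Lemma 2.** Let $X$ be the union of the supports of the $\mu^j$. Let $\mathcal P$ be the space of polynomials of degree at most $|X|+2k$. Let $\mathcal P_0\subseteq\mathcal P$ consist of those with the same integral under every $\mu^j$.

The space $\mathcal P_0$ contains $1$ and $b$. Complete these to a basis with $\varphi_1,\dots,\varphi_Q$. Subtracting affine functions and rescaling gives the stated normalizations, and $\Phi(y^j)$ does not depend on $j$.

Suppose two $k$-item contracts $\nu,\nu'$ have the same $(\ell,\Phi)$. Then $\nu-\nu'$ annihilates $\mathcal P_0$. By linear algebra it agrees on $\mathcal P$ with some $\sum_jc_j\mu^j$ with $\sum_jc_j=0$. These two signed measures live on a common set of at most $|X|+2k$ points, so polynomial interpolation shows that they are equal. Lemma 1(3) gives $\nu=\nu'$. ∎

**Proof of Lemma 3.** Let $c_i=Jz$ if we are in case (a) and $j_i=1$, and let $c_i=0$ otherwise. Put $u_i=iA-c_i$, so that $1\le u_{i+1}-u_i\le2A$. Since $\int y\varphi_r'=\int\varphi_r\,d\mu$, equation (2) gives
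$$\Lambda_i(y)=(a+\sigma u_i)\,\ell(y)-\sigma\big[B(y)+v_i\cdot\Phi(y)-E_i(y)\big].\tag{4}$$
In case (a),
$$B(y)=\int y(b)\Big[\eta b+(1-z)\int_0^bq\Big]db,\qquad E_i(y)=c_i\int y(b)\Big[\int_b^1q_\delta\Big]db.$$
In case (b), $B(y)=\eta\int b\,y(b)\,db$ and $E_i=0$. In both cases $B\ge0$ and $0\le E_i\le J\delta$.

Writing $\ell_i=\ell(y_i)$, condition (3) therefore implies
$$(u_i-u_{i'})(\ell_i-\ell_{i'})\le(v_i-v_{i'})\cdot\big(\Phi(y_i)-\Phi(y_{i'})\big)+2J\delta.\tag{5}$$
Take $\delta\le1/(2J)$, so that the right side is at most $2Q+1$.

*Step 1: Means are nearly constant within rounds.* Let $\ell^+_\rho$ and $\ell^-_\rho$ be the largest and smallest $\ell_i$ in round $\rho$, and put $\Delta_\rho=\ell^+_\rho-\ell^-_\rho$. If $i$ is in round $\rho+T$ and $i'$ is in round $\rho$, then $u_i-u_{i'}\ge T$. By (5), $\ell^+_{\rho+T}\le\ell^-_\rho+(2Q+1)/T$. Hence
$$\Delta_\rho\le\ell^+_\rho-\ell^+_{\rho+T}+(2Q+1)/T\qquad(\rho\le T^2-T).$$
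The differences telescope to at most $T$, and the last $T$ rounds have $\Delta_\rho\le1$. The average of $\Delta_\rho$ over all $T^2$ rounds is thus at most $(2Q+3)/T$.

*Step 2: $\Phi$ is nearly constant within cells.* Fix a round $\rho$ and a coordinate $r$. Let $\Phi_r^+(v)$ and $\Phi_r^-(v)$ be the largest and smallest values of $\Phi_r(y_i)$ in the cell with vector $v$. Let $v'$ be obtained from $v$ by raising coordinate $r$ by $1/L$. Within a round $|u_i-u_{i'}|\le2AJL^Q$, so (5) gives
$$\Phi_r^+(v)-\Phi_r^-(v)\le\Phi_r^-(v')-\Phi_r^-(v)+L\,(2AJL^Q\Delta_\rho+2J\delta).$$
Sum along a line of $L$ cells in direction $r$. The differences telescope to at most $2$, and the last cell has spread at most $2$. By Step 1, the average of $\Phi_r^+-\Phi_r^-$ over all cells is at most
$$\frac4L+\frac{2AJL^{Q+1}(2Q+3)}T+2JL\delta.\tag{6}$$

*Step 3: Contracts are nearly constant within cells.* The contracts on $[0,1]$ with at most $k$ items form a compact subset of $L^1[0,1]$. On this set $(\ell,\Phi)$ is continuous and injective. Hence there is a constant $C_0$, independent of $L,T,\delta,\sigma$, such that any two of these contracts satisfy
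$$\|y-y'\|_1\le\frac\eta{2J}+C_0\Big(|\ell(y)-\ell(y')|+\sum_r|\Phi_r(y)-\Phi_r(y')|\Big).$$
Choose $L$ large, and then $T$ large and $\delta$ small. By Step 1 and (6), the $L^1$ diameter of the contracts in a cell is then at most $\eta/J$ on average. Finally, $\ell(\min_{i\in c}y_i)$ is at least $\min_i\ell_i$ minus $J$ times the diameter of cell $c$. ∎

**Proof of Lemma 4.** Extend each of the finitely many functions $s\in\{s_1,\dots,s_N,s_*,s_H\}$ to $b>1$ by
$$s(b)=\big[s(1)+\iota\,s'(1)\,(1-e^{-(b-1)/\iota})\big]\,e^{-(b-1)^2}.$$
For a small common $\iota>0$, the extensions are continuously differentiable, have negative derivative, tend to zero and remain ordered. The bridges then give the required smoothness and monotonicity in $\theta$.

In case (a), take $\psi=\psi_0$. In case (b), take $\psi=\chi\circ\psi_0$, where $\chi$ is the identity outside $[a,\,a+\sigma(N+1)A]$ and
$$\chi\big(a+\sigma(iA-M_i(b))\big)=a+\sigma(iA-W_i(b))\qquad(i\le N,\ b\in[0,1]).$$
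This prescribes $\chi$ on $N$ disjoint intervals, with slope $n_{v_i}/(m_{j_i}+n_{v_i})\in[\eta/(4J+4),\,1]$. Each remaining gap, and its required image, has length between $\sigma$ and $\sigma A$. We can therefore fill the gaps so that $\chi$ is continuously differentiable, with slope between two positive constants that depend only on $\eta$.

The interval on which $\psi$ may differ from $\psi_0$ shrinks to $\underline a$. On it, $|\psi-\psi_0|\le\sigma(N+1)A$, and $\psi(s)\ge a>s$ for small $\sigma$. So $\psi$ defines an admissible distortion.

It remains to check regularity for $b\in[0,1]$. All values $s_\theta(b)$ lie in $[\underline a,a]$, where $\psi_0'$ is bounded above and away from zero. As $\sigma\to0$, the densities of $s_1,\dots,s_N,s_*$ tend to zero uniformly, and so does $\partial_\theta s_\theta$ on the bridges among the $s_i$. On the other two bridges, $\partial_\theta s_\theta\le3A/(2\eta^2)$. Finally, $s_H$ has density $\eta$, so $\int h_\theta(b)\,d\theta\ge(1-4\eta)\eta$. Once $\sigma$ is small, none of these bounds depends on $k$. ∎

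**Proof of Theorem 1.** Fix $\eta$ and $k$, take $L,T,\delta$ from Lemma 3, and then let $\sigma$ be small. Terms $o(1)$ refer to $\sigma\to0$.

*Step 1: A menu with $k+1$ items.* Put $t_0=a(p^*-z)-\eta>0$. At price $p^*$, offer each $y^j$ at premium $t_0+\sigma B(y^j)$. Also offer full coverage at premium $t^F=t_0+z\,\psi_0(a-2\eta)$. Since $\eta$ is small, $\psi_0(a-2\eta)>a$.

By (4) and Lemma 2, the premium plus loss of profile $i$ under $y^j$ depends on $j$ only through $\sigma E_i(y^j)$. This term is zero except for class 1 in case (a). For that class it is smallest at $y^1$, because $y^1<1=y^2$ on $[0,\delta]$. So $y^{j_i}$ is a best choice for profile $i$ among the $y^j$.

Her premium plus loss under it is $ap^*-\eta+o(1)$. This is below her loss without insurance, $ap^*+o(1)$. It is also below $t^F=ap^*-\eta+z(\psi_0(a-2\eta)-a)$. We assign her $y^{j_i}$.

Types with $s_\theta\ge s_*$ have $w_\theta\ge\psi_0(a-2\eta)$ on $[0,1]$, so full coverage is a best option for them, and we assign it. The other bridge types take the first of their best options. Then (IC) holds. The gain $\int_0^{p^*}(1-y)w_\theta-t$ from any option is non-decreasing in $\theta$, so (IR) follows from (IR) for the first profile.

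Each $s_H$ type yields profit $t^F-ap^*=\gamma_0z-O(\eta)$. The other types have mass at most $4\eta$ and cost at most one each. The menu therefore earns at least $\gamma_0z-O(\eta)$.

*Step 2: Supply.* Let $\Sigma>0$ be the demand this menu forgoes, and put $\lambda=\eta\sigma/\psi_0'(\underline a)$. By (2), uniformly on $[0,1]$,
$$\eta\,h_i=\lambda\,(1+o(1))\,(m_{j_i}+n_{v_i}).\tag{7}$$
By Lemma 1(1), the profiles forgo at most $\lambda(\Gamma+O(\eta))$ in total. The bridge types below $s_*$ have mass $2\eta^2/A$, and each forgoes at most $s_\theta(0)-s_\theta(1)=O(\sigma A)$. The remaining types forgo nothing. Hence $\Sigma\le\lambda(\Gamma+O(\eta))$.

Choose any admissible supply function with
$$S(\eta)=\bar D-(1+\eta)\Sigma,\qquad S(p^*)=\bar D-\Sigma,\qquad S(1)=\bar D.$$
The menu sustains $p^*$, so $\Pi_{k+1}\ge\gamma_0z-O(\eta)$.

*Step 3: Menus with $k$ items.* Take a menu of contracts with at most $k$ items that sustains some price $p$. Then $p\le1$. If $p<\eta$, profit is below $\eta$. Otherwise the menu forgoes $\bar D-S(p)\le(1+\eta)\Sigma$.

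In the interval of profile $i$, pick a type whose forgone demand is at most the average over that interval. Call her option $(y_i,t_i)$. By (7),
$$\frac1N\sum_i\int y_i\,m_{j_i}\le\Gamma+O(\eta).$$
Replacing each $y_i$ by the pointwise minimum over its cell, which is again a contract, can only lower the left side. Since (IC) implies (3), Lemma 1(2) and Lemma 3 yield a profile $i$ with $\ell_i=\ell(y_i)\le\Gamma+O(\eta)$.

For small $\sigma$, (IR) gives $t_i\le(a+\eta)(p-\ell_i)$. For a type with $s_\theta=s_H$, (IC) then gives
$$t_\theta+\Lambda_\theta(y_\theta)\le t_i+\psi_0(a)\,\ell_i\le ap+\gamma_0\ell_i+\eta.$$
By (1) and $w_\theta\ge s_\theta$,
$$\Lambda_\theta(y_\theta)+I_\theta(y_\theta;p)\ge\int_0^ps_H\ge ap-\eta.$$
Each such type thus yields profit at most $\gamma_0\ell_i+2\eta$. The other types yield at most $4\eta$ in total. Hence $\Pi_k\le\gamma_0\Gamma+O(\eta)$.

Choose $\eta$ so that both error terms are below $\varepsilon$. This choice does not depend on $k$, so by Lemma 4 neither does $K$. ∎

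## Appendix B: Proofs of Results in Section 4

**Proof of Lemma 5.** By mixing, the pairs (profit, demand) of implementable menus supported on the grid form a convex set. Fix a unit vector $(\lambda_1,\lambda_2)$. By the separating hyperplane theorem, it suffices to find such a menu for which $\lambda_1\cdot\text{profit}+\lambda_2\cdot\text{demand}$ is at most $Ck^{-1/3}$ below its original value. Up to a constant, this objective is the integral over types of
$$Z_\theta(y,t)=2+\lambda_1[t-I_\theta(y;p)]-\lambda_2R_\theta(y),$$
which lies in $[0,4]$ when $t\in[0,1]$.

Obtain $\hat y_\theta$ from $y_\theta$ by splitting each deductible between its two neighboring grid points so as to preserve its mean. The function $d\mapsto\int_0^dw_\tau$ is concave, with second derivative at least $-K^2$. Hence
$$0\le\Lambda_\tau(y_\theta)-\Lambda_\tau(\hat y_\theta)\le K^2p/k^2\quad\text{for all }\tau,\theta.\tag{8}$$
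Also, $\hat Z_\theta=Z_\theta(\hat y_\theta,t_\theta)$ is within $C/k$ of $Z_\theta(y_\theta,t_\theta)$.

Let $\eta=k^{-1/3}$ and $\omega_\theta=\frac1p\int_0^pw_\theta$. For each $\theta$, offer the option
$$y'_\theta=(1-\eta)\hat y_\theta+\eta(1-\omega_\theta)\mathbf 1_{[0,p)},\qquad t'_\theta=(1-\eta)t_\theta+\tfrac12\eta p\,\omega_\theta^2-\eta^5p\,\hat Z_\theta .$$
It is supported on the grid. Relative to no insurance, type $\tau$ gains
$$(1-\eta)\Big[\int_0^p(1-\hat y_\theta)w_\tau-t_\theta\Big]+\tfrac12\eta p\,\big[\omega_\tau^2-(\omega_\tau-\omega_\theta)^2\big]+\eta^5p\,\hat Z_\theta$$
from it. By (IR) and (8), the gain is non-negative when $\theta=\tau$.

To ensure that best options exist, also offer the options that these formulas assign to limits of the triples $(\theta,\hat y_\theta,t_\theta)$. The triples then form a compact set in a Euclidean space, so each type has a best option, and it can be selected measurably. The estimates below extend to limit triples by continuity. The resulting menu is implementable.

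Suppose $\tau$ selects option $\theta$. Comparing it with her own option and using (IC) and (8),
$$\tfrac12\eta(\omega_\tau-\omega_\theta)^2+\eta^5(\hat Z_\tau-\hat Z_\theta)\le K^2\eta^6.$$
Thus $\hat Z_\theta\ge\hat Z_\tau-K^2\eta$ and $|\omega_\tau-\omega_\theta|\le C\eta^2$.

Let $m=\max_{[0,p]}|s_\tau-s_\theta|$. The difference $s_\tau-s_\theta$ has constant sign and is $K$-Lipschitz. Its absolute value is therefore at least $m/2$ on a subinterval of $[0,p]$ of length $pm/(2K)$. Since $\psi'\ge1/K$ on the relevant range, $|\omega_\tau-\omega_\theta|\ge m^2/(4K^2)$. Hence $m\le C\eta$, and
$$Z_\tau(y'_\theta,t'_\theta)\ge Z_\tau(\hat y_\theta,t_\theta)-C\eta\ge\hat Z_\theta-C\eta\ge\hat Z_\tau-C\eta\ge Z_\tau(y_\tau,t_\tau)-C\eta,$$
where $C$ grows from one inequality to the next. Integrating over $\tau$ completes the proof. ∎

**Proof of Lemma 6.** We may assume $K\sqrt\delta\le1$, since $P\le1$ and $\Pi_{k+1}\ge0$. Let $D$ be the menu's demand and put $p'=\min\{p+\sqrt\delta,\,S^{-1}(D)\}\in[p,1]$.

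Offer the same measures $\mu_\theta$ and the same premiums at $p'$. Demand and (IC) are unchanged, (IR) is relaxed, and payouts rise by at most $\sqrt\delta$. If $S(p')=D$, we are done.

Otherwise $p'=p+\sqrt\delta$ and $0<D-S(p')\le\delta$. Demand without insurance at $p'$ is
$$\int s_\theta(p')\,d\theta\le\int s_\theta(p)\,d\theta-\sqrt\delta/K\le D-\sqrt\delta/K.$$
Mixing in no insurance with some weight at most $K\sqrt\delta$ therefore clears the market. This adds at most one item and lowers profit by at most $K\sqrt\delta$. ∎

**Proof of Lemma 7.** Every contract $y$ on $[0,p]$ is non-increasing. So for $b<p$,
$$y(b)\ge\frac{(\ell(y)-b)_+}{p-b},\qquad y(b)\,[a_\theta-s_\theta(b)]\le R_\theta(y).\tag{9}$$
The second inequality and the definition of $I_\theta$ give
$$0\le\alpha_\theta\ell(y)-\Lambda_\theta(y)\le KR_\theta(y),\qquad 0\le a_\theta(p-\ell(y))-I_\theta(y;p)\le R_\theta(y).\tag{10}$$

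Call $\theta$ *good* if $R_\theta(y_\theta)\le\kappa^2$. The other types have mass below $\kappa^4$. So every $\theta$ has a good type $\tau(\theta)$ within distance $\kappa^4$, and we take $\tau(\theta)=\theta$ when $\theta$ is good. By regularity, $|s_\theta-s_{\tau(\theta)}|\le\kappa^3/2$ and $|w_\theta-w_{\tau(\theta)}|\le\kappa/2$ on $[0,1]$.

Write $\ell_\tau=\ell(y_\tau)$ and define
$$V(\alpha)=\inf_{\tau\text{ good}}(t_\tau+\alpha\ell_\tau).$$
This function is concave, with right derivative $V'\in[0,p]$. By (IC) and (10), every good $\tau$ satisfies
$$t_\tau+\alpha_\tau\ell_\tau\le t_\tau+\Lambda_\tau(y_\tau)+K\kappa^2\le V(\alpha_\tau)+K\kappa^2.\tag{11}$$
Set
$$\xi(\theta)=\big(V'(\alpha_\theta+\kappa)-(2K+1)\kappa\big)_+,$$
which is non-increasing in $\theta$.

Let $\tau=\tau(\theta)$ and $u=\alpha_\theta+\kappa-\alpha_\tau\ge\kappa/2$. By (11), $V(\alpha_\tau+u)\le V(\alpha_\tau)+u\ell_\tau+K\kappa^2$. Concavity gives $V'(\alpha_\theta+\kappa)\le\ell_\tau+2K\kappa$, so
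$$\xi(\theta)\le(\ell_{\tau(\theta)}-\kappa)_+.\tag{12}$$

*Part 1.* For good $\theta$, inequalities (10)–(12) and $\alpha_\theta\ge a_\theta$ give
$$t_\theta-I_\theta(y_\theta;p)\le V(\alpha_\theta)-pa_\theta-(\alpha_\theta-a_\theta)\,\xi(\theta)+C\kappa^2.$$
Both sides are bounded for all types, so integrating over all $\theta$ adds an error of at most $C\kappa^4$. Next,
$$V(\alpha_\theta)\le V(\alpha_\theta+\kappa)=V(\alpha_0+\kappa)+\int_0^\theta V'(\alpha_u+\kappa)\,\alpha'_u\,du\le V(\alpha_0)+\int_0^\theta\xi(u)\,\alpha'_u\,du+C\kappa.$$
The first inequality in (11) and (IR), both for type $\tau(0)$, give $V(\alpha_0)\le\int_0^pw_0+C\kappa$. Combining these bounds and using $\pi'(\theta)=(1-\theta)\alpha'_\theta-\alpha_\theta+a_\theta$ proves part 1.

*Part 2.* By (9) and (12), $Y_\theta\le(1-\kappa)\,y_{\tau(\theta)}$. This settles the good types. For any other type,
$$R_\theta(Y_\theta)\le(1-\kappa)(\kappa^2+\kappa^3)\le\kappa^2<R_\theta(y_\theta).$$

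*Part 3.* If $\xi(\theta)>0$ and $b\le\xi(\theta)$, then (9) and (12) give $y_{\tau(\theta)}(b)\ge\kappa$, and hence $a_{\tau(\theta)}-s_{\tau(\theta)}(b)\le\kappa$. Therefore, for every $\theta$,
$$a_\theta-s_\theta(b)\le2\kappa\quad\text{for }b\le\xi(\theta).\tag{13}$$
In particular, $R_\theta(y'_\theta)\le2\kappa$. Define premiums by the envelope formula
$$t'_\theta+\Lambda_\theta(y'_\theta)=\int_0^{\hat p}w_0\,db+\int_0^\theta\!\!\int_0^{\hat p}y'_u\,\partial_uw_u\,db\,du.$$
Then (IR) holds because $y'_u\le1$. Type $\theta$ loses $\int_\tau^\theta\int(y'_\tau-y'_u)\,\partial_uw_u\,db\,du\ge0$ by reporting $\tau$, so (IC) holds.

Let $\rho_u(b)=\alpha_u-w_u(b)\ge0$. By (13), $\rho_u(b)\le2K\kappa$ whenever $y'_u(b)>0$. For $c\in(0,1)$, the set $\{u\le\theta:y'_u(b)>c\}$ is empty or an interval starting at $0$. The integral of $\partial_u\rho_u(b)$ over it is thus at most $2K\kappa$. Integrating over $c$ and $b$ gives
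$$\int_0^\theta\!\!\int_0^{\hat p}y'_u\,\partial_uw_u\,db\,du\ge\int_0^\theta\ell'(u)\,\alpha'_u\,du-2K\kappa.$$
Using (10) at the price $\hat p$, the profit from type $\theta$ is at least
$$\int_0^{\hat p}w_0\,db+\int_0^\theta\ell'(u)\,\alpha'_u\,du-\hat p\,a_\theta-(\alpha_\theta-a_\theta)\,\ell'(\theta)-2K\kappa.$$
The integral of this expression over $\theta$ is $\Psi(\hat p,\ell')-2K\kappa$. ∎

**Proof of Lemma 8.** Since $a_u$ is non-decreasing, $\pi(\theta)\le(1-\theta)(\alpha_\theta-a_\theta)\le\gamma$. Let $\theta_v$ be the length of the initial interval $\{\theta:\xi(\theta)>v\}$. Then
$$\int_0^1f(\xi(\theta))\,\pi'(\theta)\,d\theta=\int_0^pf'(v)\,[\pi(\theta_v)-\pi(0)]\,dv.$$
Using $\pi(0)=\alpha_0-\bar D$ and $\int f'=\hat p$, we obtain
$$\gamma\hat p-\Psi(\hat p,f\circ\xi)=\int_0^{\hat p}[\alpha_0-w_0(b)]\,db+\int_0^pf'(v)\,[\gamma-\pi(\theta_v)]\,dv.$$
Both integrands are non-negative. Taking $\hat p=p$ and $f(v)=v$ gives the same formula for $\gamma p-\Psi(p,\xi)$, which is therefore non-negative.

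Compare the two formulas term by term. The first integrand is non-decreasing in $b$, so the first term is at most $\hat p/p\le c$ times its counterpart. The second is at most $c$ times its counterpart because $f'\le c$. ∎

**Proof of Theorem 2.** Profits are at most one, so by enlarging $C$ we may assume that $k$ is large in terms of $K$. Part (a) follows from Lemma 5.

For parts (b) and (c), let $\kappa=k^{-1/21}\le1/(4K^2)$. Take any menu that sustains a price $p$, has premiums in $[0,p]$ and earns $P\ge0$. It suffices to prove both bounds with $P$ in place of $\Pi_\infty$ and with error $C\sqrt\kappa$.

*Case 1: $\bar D-S(p)\ge\kappa^6$.* Lemma 5 gives a menu on a grid of $k-1$ points, with profit at least $P-C\kappa^7$ and demand $D$ within $C\kappa^7$ of $S(p)$.

If $D\ge S(p)$, apply Lemma 6. If $D<S(p)$, mix in full coverage at premium zero, which has demand $\bar D$ and profit at least $-1$. The weight that clears the market is $(S(p)-D)/(\bar D-D)\le C\kappa$.

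Either way $\Pi_k\ge P-C\kappa$. This gives both parts, since $G(u)\le u$.

*Case 2: $\bar D-S(p)<\kappa^6$.* Take $\xi$ from Lemma 7 and define $z$ by $\gamma pz=\Psi(p,\xi)-\kappa$. Then $z<1$ by Lemma 8, and
$$P\le\gamma pz+C\kappa,\qquad \gamma p-\Psi(p,\xi)\le\gamma p(1-z).\tag{14}$$
If $z\le0$, both parts follow from $\Pi_k\ge0$. So let $z\in(0,1)$.

Since $\bar D\ge1/K>2\kappa$, there is a price $p_1\in(0,p)$ with $S(p_1)=\bar D-2\kappa$. At $p_1$, offer the simple deductibles $(p_1/p)\,\xi(\theta)$. By Lemma 7(3), demand lies in $[S(p_1),S(p_1)+2\kappa]$. Lemma 7(3), Lemma 8 with $f(v)=p_1v/p$, and Lemma 6 then give
$$\Pi_k\ge\Pi_2\ge\gamma p_1z-C\sqrt\kappa.\tag{15}$$
If $S'\ge1/K$, then $p-p_1\le2K\kappa$, and (14) and (15) prove part (b).

For part (c), we first show that
$$\Pi_k\ge\gamma p\,G(z)-C\sqrt\kappa.\tag{16}$$
If $p_1\ge zp$, this follows from (15) and $G(z)\le z^2$. Otherwise put $\hat p=zp\in(p_1,p)$ and
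$$f(v)=\int_0^{\hat p}\frac{(v-b)_+}{p-b}\,db.$$
This function maps $[0,p]$ onto $[0,\hat p]$, and $0\le f'\le-\ln(1-z)$. By Lemma 8 and (14),
$$\Psi(\hat p,f\circ\xi)\ge\gamma pz+\gamma p(1-z)\ln(1-z)=\gamma p\,G(z).$$

Split $[0,\hat p)$ into $k-2$ equal intervals. On each, let $y'_\theta$ equal the value of $Y_\theta$ at the right endpoint, and let $y'_\theta=0$ from $\hat p$ on. These contracts have at most $k-1$ items, satisfy $y'_\theta\le Y_\theta$, and meet the conditions of Lemma 7(3). Moreover,
$$|\ell(y'_\theta)-f(\xi(\theta))|\le\kappa+\frac1{k-2}\le C\kappa,\qquad |\pi'|\le K^2+1.$$
They therefore earn at least $\gamma p\,G(z)-C\kappa$ at $\hat p$. By Lemma 7(2), their demand is at least $S(p)\ge S(\hat p)$. It is at most $\bar D=S(p_1)+2\kappa\le S(\hat p)+2\kappa$. Lemma 6 now gives (16).

Finally, $G$ is convex with $G(0)=0$, so $p\,G(z)\ge G(pz)$. Since $\int_0^1G'(u)^2\,du=2$, the Cauchy–Schwarz inequality gives $|G(u)-G(u')|\le\sqrt{2|u-u'|}$. With (14) and the monotonicity of $G$, this yields $\gamma G(pz)\ge\gamma G(P/\gamma)-C\sqrt\kappa$. Together with (16), this proves part (c). ∎

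**Proof of Corollary 1.** The function $u-G(u)=-(1-u)\ln(1-u)$ has maximum $1/e$, attained at $u=1-1/e$. Theorem 2(c) therefore gives $\Delta(K,k)\le\bar\gamma/e+Ck^{-1/42}$.

For the reverse inequality, fix a small $\varepsilon>0$. Take $g_0(q)=q^r$, with $r>1$ chosen so that $\gamma_0=\bar\gamma-\varepsilon$. Apply Theorem 1(b) with $z=1-1/e$. Its economies have $\gamma\le\bar\gamma$, so $\Delta(K,k)\ge\gamma_0/e-2\varepsilon$ for all sufficiently large $K$ and all $k$. Letting $\varepsilon\to0$ gives the limit. The claim about a price taker is Theorem 2(a). ∎
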